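# Keeping the Neighbors: Minimax Estimation of Heterogeneous Treatment Effects in High-Dimensional Panels with Persistent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal learners of conditional average treatment effects (CATE) have an error of order $r+B$, where $r$ is the oracle rate and $B$ is the product of the two first-stage errors. With independent data the term $B$ is unavoidable, and the existing theory for panels reproduces it. We show that serial dependence reduces it by a polynomial factor. Suppose that the first-stage errors are linear in a vector autoregressive state, of any dimension and possibly unobserved, all of whose linear combinations have first autocorrelation at least $\rho$. Then the minimax rate is
$$\max\{r,\ r^{\omega}B^{1-\omega}\},\qquad \omega=1-\frac{\arccos\rho}{\pi-\arccos\rho}.$$
If the state is reversible, the exponent rises to $\omega=(4/\pi)\arctan\sqrt\rho$. The bounds match up to constants when the CATE has boundedly many non-zero coefficients, and up to logarithms otherwise. In particular, a sparse CATE is learnable at a polynomial rate when unit effects are unrestricted and neither nuisance function can be learned. For a scalar effect and a reversible state, we also give an honest confidence interval that requires no first-stage rate. Its length is nearly minimax, and it is parametric whenever the state has boundedly many distinct roots.

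*Keywords:* Orthogonal Learning, CATE, Panel Data, Weak Dependence, Time-Varying Confounding, Minimax Rate, Harmonic Measure.

## 1. Introduction

Estimates of heterogeneous treatment effects are only as credible as the adjustment for confounders behind them. Orthogonal methods (Chernozhukov et al., 2018; Nie and Wager, 2021) leave this adjustment to machine learning and require the product of two learning errors to be small. Semenova, Goldman, Chernozhukov and Taddy (2023), henceforth SGCT, developed this approach for high-dimensional panels. They assume weakly sparse controls and unit effects, and they leave out neighboring periods so that the data behave as if independent. This paper asks whether dependence can instead be used to remove confounding, and by how much.

To explain the idea, take a constant effect $\beta_0$ and a panel with $n=NT$ observations. Let $Y$ and $P$ be the estimated outcome and treatment residuals. They satisfy
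$$Y_{it}=\beta_0P_{it}+C_{it}+U_{it},\qquad P_{it}=G_{it}+V_{it},$$
where $U,V$ are shocks and $C,G$ are what the first stage failed to remove. Regressing $Y$ on $P$ has a bias proportional to $\mathrm E[G_{it}C_{it}]$. This can be as large as the product $B$ of the two standard deviations.

Suppose that $G$ and $C$ are driven by a state with autoregressive matrix $A$. Then $\mathrm E[G_{it}C_{i,t+j}]=c'A^jg$ for some vectors $c,g$, so the bias shows up in neighboring periods. The effect of the shock $V_{it}$ shows up only at $j=0$. Weighting period $t+j$ by $q_j$ therefore multiplies the signal by $q(0)$ and turns the bias into $c'q(A)g$, where $q(z)=\sum_jq_jz^j$.

First differencing, $q(z)=1-z$, removes the single root $z=1$ of a fixed effect. A high-dimensional state can have roots that fill a region $\Lambda$, and no non-zero polynomial vanishes there. A polynomial can be small on $\Lambda$, at the price of large coefficients and hence a large variance. We solve this trade-off and show that no other method does better. The results are as follows.

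1. **Upper bound** (Theorem 4.1). An $s$-sparse CATE parameter of dimension $d$ can be estimated by a convex program at the rate $\max\{r,r^\omega B^{1-\omega}\}$, where $r=\sqrt{s\log(ed)/n}$. With no first stage at all, the rate is $r^\omega$.
2. **Lower bound** (Theorem 4.2). This rate cannot be improved beyond logarithms, even if the state is observed and its law is known.
3. **Adaptive inference** (Theorem 4.3). For a scalar effect and a reversible state, one interval is valid whether or not the first stage is consistent. Its length is of order $n^{-1/2}$ if the first stage attains the rate $n^{-1/4}$, and also if the state has boundedly many distinct roots.

The exponent $\omega$ is the probability that a planar Brownian motion started at the origin reaches the unit circle before it reaches $\Lambda$. It moves from $0$ for independent controls to $1$ for fixed effects.

| Minimal autocorrelation $\rho$ | 0.5 | 0.8 | 0.95 |
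|---|---|---|---|
| $\omega$, general state | 0.50 | 0.74 | 0.89 |
| $\omega$, reversible state | 0.78 | 0.93 | 0.98 |

We now relate these results to earlier work. First, they concern the limits of debiased machine learning. For independent data, Balakrishnan, Kennedy and Wasserman (2023) show that the product term is optimal when only the sizes of the first-stage errors are known. Gu, Yin, Cai and Fan (2026) reduce the contribution of stochastic errors, but that of approximation errors remains. In $k$-sparse regression with $p$ controls, the rate for one coefficient is $n^{-1/2}+k\log p/n$ (Cai and Guo, 2017; Javanmard and Montanari, 2018). Bradic, Fan and Zhu (2022) give impossibility results without sparsity. Extensions to dependent data aim to recover the guarantees available under independence; see SGCT, Balkus, Laith and Hejazi (2026), and Ciganovic, D'Amario and Tancioni (2026). Theorem 4.1 and Corollary 5.1 give rates strictly below the independent-data lower bounds.

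Second, we build on quasi-differencing. Blundell and Bond (2000) remove a fixed effect and one autoregressive component in this way. Hall and Mishkin (1982) use autocovariances of differences to isolate transitory shocks. Guan et al. (2023) separate treatment from confounding by spatial frequency. Berg and Song (2023) fit autocovariances of reversible chains by moment sequences, as our interval does. To our knowledge, minimax rates with an unrestricted number of unknown roots have not been derived before.

Third, the proofs use the duality between linear estimators and moduli of continuity (Donoho, 1994) and the two-constants theorem of complex analysis. Related exponents arise in population recovery (Polyanskiy, Suresh and Wu, 2017) and in analytic continuation (Trefethen, 2020; Brown and Grabovsky, 2024).

**Structure of the paper.** Section 2 describes the model, and Section 3 defines the procedures. Section 4 contains the main results. Section 5 verifies the assumptions and treats sparse controls. Section 6 discusses extensions and limitations. Proofs are in the appendices.

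## 2. The Set Up

### Model

For $i\le N$ and $t\le T$, consider
$$Y_{it}=P_{it}K_i'\beta_0+\xi_i^E+C_{it}+U_{it},\qquad P_{it}=\xi_i+G_{it}+V_{it}.\tag{2.1}$$
Here,

- $Y_{it}$ is the outcome and $P_{it}$ is a scalar treatment;
- $K_i\in\mathbb R^d$ are fixed observed characteristics, and $K_i'\beta_0$ is the CATE, with $\|\beta_0\|_0\le s$ and $1\le s\le d$;
- $\xi_i^E$ and $\xi_i$ are fixed, unrestricted unit effects;
- $G_{it}=g_i'S_{it}$ and $C_{it}=c_i'S_{it}$, where $S_{it}$ is a centered state of any finite dimension, which need not be observed.

The shocks are centered and square integrable. For a filtration $\mathcal F_{it}$ to which $(S_{it},V_{it})$ is adapted,
$$\mathrm E[U_{it}\mid\mathcal F_{it}]=0,\qquad \mathrm E[V_{i,t+1}\mid\mathcal F_{it}]=0,\qquad \mathrm E[V_{it}S_{it}]=0.\tag{2.2}$$
The outcome shock may affect future states and treatments.

### First-Stage Errors

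In the partially linear model of SGCT, $G_{it}=p_0(X_{it})$ and $C_{it}=e_0(X_{it})$ for controls $X_{it}$, with means absorbed into the unit effects. Suppose that we subtract predictions $\hat p(X_{it})$ and $\hat l(X_{it})$ from the treatment and the outcome. The residuals again satisfy (2.1), with
$$G=p_0-\hat p,\qquad C=(l_0-\hat l)-(p_0-\hat p)K'\beta_0,\qquad l_0=p_0K'\beta_0+e_0.$$
We take the predictions to be fitted on other units and condition on them. We write
$$\mathrm EG_{it}^2\le\varepsilon_G^2\le1,\qquad \mathrm EC_{it}^2\le\varepsilon_C^2\le1,\qquad B=\varepsilon_G\varepsilon_C.\tag{2.3}$$
The case $B=1$ corresponds to a first stage that is absent or inconsistent.

### Persistence

**Definition 2.1.** Fix $\rho\in(0,1)$. The state is *$\rho$-persistent* if $\mathrm{Var}(S_{it})$ is nonsingular and constant in $t$, and
$$\mathrm E[S_{i,t+1}\mid\mathcal F_{it}]=A_iS_{it},\qquad \mathrm{Corr}(v'S_{it},v'S_{i,t+1})\ge\rho\quad\text{for all }v\ne0.$$
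It is *reversible* if, in addition, $\mathrm{Cov}(S_{i,t+1},S_{it})$ is symmetric.

The matrices $A_i$ are unknown and may differ across units. With $\varphi=\arccos\rho$, define
$$\begin{aligned}
&\text{general case:}&&\Lambda=\{z\in\mathbb C:|z|\le1,\ \mathrm{Re}\,z\ge\rho\},&&\omega=1-\varphi/(\pi-\varphi);\\
&\text{reversible case:}&&\Lambda=[\rho,1],&&\omega=(4/\pi)\arctan\sqrt\rho.
\end{aligned}$$
Statements apply to both cases unless we say otherwise.

**Example 1 (Dense controls).** Let $X_{it}$ satisfy Definition 2.1, and let $p_0,e_0$ be linear. Then $S_{it}=X_{it}$. No sparsity is needed, and the number of controls is unrestricted.

**Example 2 (Drifting unit effects).** Let $G_{it}$ and $C_{it}$ load on any number of unobserved, independent AR(1) series with roots at least $\rho$. This state is reversible.

**Example 3 (Nonlinear controls).** Let $X_{it}$ be a reversible $\rho_X$-persistent Gaussian autoregression with innovations independent of the past, and let $G,C$ be polynomials of degree at most $D$. A linear change of coordinates makes the components of $X_{it}$ independent AR(1) series. By Mehler's formula, products of Hermite polynomials in these components are uncorrelated autoregressions whose roots are products of the original roots. They form a reversible state with $\rho=\rho_X^D$.

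## 3. Filtering with Neighbors, Estimation, and Inference

### Notation

Let $n=NT$, $m=\lceil\log^2n\rceil$, $\Delta x_{it}=x_{it}-x_{i,t-1}$ and $R_{it}=C_{it}+U_{it}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The norm $\|x\|_{(s)}$ is the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value. For a polynomial $q$, let $|q|_2$ be the Euclidean norm of its coefficients. For scalar series $x,y$ and $0\le j\le m$, put
$$[x,y]_{ij}=-\frac1{T-m-2}\sum_{t=2}^{T-m-1}\Delta x_{it}\,\Delta y_{i,t+j+1},\qquad [x,y]_i^q=\sum_jq_j[x,y]_{ij}.$$

### 3.1. The Filter

Fix $\delta\in(0,1/e]$ and let $a=\log(1/\delta)$. For $|z|<1$, define in the general case
$$F_\rho(z)=\exp\Big(-\frac{a\,\zeta_\rho(z)}{\pi-\varphi}\Big),\qquad \zeta_\rho(z)=\varphi+2\sum_{j\ge1}\frac{\sin(j\varphi)}jz^j.\tag{3.1}$$
In the reversible case, define
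$$F_\rho(z)=\frac{\cosh(a\,\zeta_\rho(z))}{\cosh a},\qquad \zeta_\rho(z)=\frac4\pi\arctan\sqrt{\frac{\rho-z}{1-\rho z}}.\tag{3.2}$$

**Definition 3.1 (Neighbor Filter).** With $\kappa=e^{-1/a}$, let $q$ be the Taylor polynomial of degree $m-1$ of $z\mapsto F_{\kappa\rho}(\kappa z)$ at the origin.

### 3.2. The Second Stage: Estimating CATE Functions

**Definition 3.2 (Filtered Orthogonal Estimator).** Let
$$\hat Q=\frac1N\sum_iK_iK_i'\,[P,P]_i^q,\qquad \hat v=\frac1N\sum_iK_i\,[P,Y]_i^q.$$
For a threshold $t_\beta$, define
$$\hat\beta\in\arg\min\{\|b\|_1:\ \|\hat v-\hat Qb\|_{(s)}\le t_\beta\},$$
with $\hat\beta=0$ if the program is infeasible.

This is a version of the Dantzig selector of Candès and Tao (2007).

### 3.3. The Third Stage: Inference

Consider a scalar effect, $K_i=1$, such as the effect within one product category. Let $\hat h_j$ be the $2\times2$ matrix with entries $N^{-1}\sum_i[x,y]_{ij}$ for $x,y\in\{P,Y\}$. The constant $C_0$ below is that of Section 4.

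**Definition 3.3 (Moment Interval).** Given $\tau>0$, let $\mathcal I$ be the set of ratios $\Gamma_{12}/\Gamma_{11}$ over all pairs $(\Gamma,H)$ such that
$$\Big\|\hat h_j-\Gamma\,1\{j=0\}-\int\lambda^jH(d\lambda)\Big\|_\infty\le(j+1)\tau,\qquad 0\le j\le m.\tag{3.3}$$
Here $\Gamma$ is a symmetric matrix with $\Gamma_{11}\ge1/C_0$, and $H$ is a measure on $[\rho,1]$ with positive semidefinite $2\times2$ values.

The feasible pairs form a convex set, so $\mathcal I$ is an interval.

## 4. Theoretical Results

Fix $\rho$ and a constant $C_0$ that exceeds a large absolute constant. The constants $c,C$ depend only on $\rho$, $C_0$ and, where it appears, the level $\alpha$.

**Assumption 4.1 (Sampling and Asymptotics).** (1) Units are independent and obey (2.1)–(2.3) with a $\rho$-persistent state. (2) $T\ge3\log^2n$.

**Assumption 4.2 (Identification).** We have $\mathrm EV_{it}^2\ge1/C_0$ and $\|K_i\|_\infty\le C_0$. Whenever $\|h\|_1\le2\sqrt s\|h\|$,
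$$\|h\|^2/C_0\le N^{-1}\sum_i(K_i'h)^2\le C_0\|h\|^2.$$

**Assumption 4.3 (Weak Dependence).** For each $i$, all $x,y\in\{P,R\}$ and every real array $(a_{tu})$,
$$\mathrm{Var}\Big(\sum_{t,u}a_{tu}\,\Delta x_{it}\,\Delta y_{iu}\Big)\le C_0\sum_{t,u}a_{tu}^2.$$

Assumption 4.3 involves only two differenced scalar series. It follows from mixing conditions of the kind used by SGCT; see Lemma 5.1.

### 4.1. Rate of the Filtered Estimator

Define
$$r=\sqrt{s\log(ed)/n},\qquad \mathcal R=\max\{r,\ r^\omega B^{1-\omega}\}.$$

**Theorem 4.1 (Upper Bound).** *Suppose that Assumptions 4.1–4.3 hold and $\sqrt s\,\mathcal R\to0$. For each $\alpha\in(0,1)$ there are constants $\delta_0,C_\beta,C$ such that, with $\delta=\delta_0\min\{1,r/B\}$ and $t_\beta=C_\beta r$,*
$$\mathrm P\big(\|\hat\beta-\beta_0\|\le C\mathcal R\big)\ge1-\alpha$$
*for all large $n$, uniformly over the model.*

When $B\le r$, this is the oracle rate obtained by SGCT. When $B>r$, it improves on the product bound by the factor $(r/B)^\omega$. Residual regression does not share this gain. If $K_i=1$, there are no unit effects, and $G,C$ are multiples of one AR(1) series, its bias is of exact order $B$.

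### 4.2. Optimality

Let $r_*=\sqrt{s\log(ed/s)/n}$ and $\ell=\min\{s,\log(4N)\}$.

**Theorem 4.2 (Lower Bound).** *Let $(K_i)$ be any design allowed by Assumption 4.2, let $T$ be arbitrary, and suppose $\sqrt s\,r\to0$. For large $n$ there is a $\rho$-persistent Gaussian autoregression $X_{it}$ of dimension at most $4n^3$, reversible in the reversible case, with the following property. Take any estimator $\tilde\beta$ that observes $(Y_{it},P_{it},X_{it})$ and knows the law of $X$. Then some Gaussian model with $S_{it}=X_{it}$ and no unit effects satisfies Assumptions 4.1(1), 4.2 and 4.3, and has*
$$\mathrm P\Big(\|\tilde\beta-\beta_0\|\ge c\max\big\{r_*,\ r_*^\omega(B/\sqrt\ell)^{1-\omega}\big\}\Big)\ge\frac14.$$

For bounded $s$ the two theorems match up to constants. For example, with a scalar effect, a reversible state and $B=1$, the minimax rate is exactly
$$n^{-(2/\pi)\arctan\sqrt\rho}.$$
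The upper bound does not use the state. Once the first stage has been fitted, observing the state therefore does not improve the worst-case exponent.

### 4.3. Adaptive Inference

**Theorem 4.3 (Honest Inference without First-Stage Rates).** *Suppose that Assumptions 4.1–4.3 hold with a reversible state, $K_i=1$ and $|\beta_0|\le C_0$. Suppose also that $U_{it}$ is serially uncorrelated and is uncorrelated with $S_{iu}$ and $V_{iu}$ for all $u$. Let $\tau=C_\tau/\sqrt n$ for a large enough constant $C_\tau$, and put $\varepsilon^2=\varepsilon_G^2+\varepsilon_C^2$. For large $n$, with probability at least $1-\alpha$, the interval $\mathcal I$ contains $\beta_0$ and its length obeys all of the following bounds.*

*(a) $|\mathcal I|\le C(n^{-1/2}+\varepsilon^2)$.*

*(b) $|\mathcal I|\le C\max\{\bar r,\ \bar r^{\,\omega}\varepsilon^{2(1-\omega)}\}$, where $\bar r=n^{-1/2}\log^3n$.*

*(c) If the matrices $A_i$ together have at most $J$ distinct eigenvalues and $2J<m$, then $|\mathcal I|\le CJ(1+1/\rho)^{2J}n^{-1/2}$.*

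The interval uses neither $\varepsilon$ nor $J$. By Theorem 4.2, the rate in (b) is optimal up to logarithms when $\varepsilon_G\asymp\varepsilon_C$. Bound (c) requires no separation of the roots, and it allows arbitrarily many dense controls.

## 5. Verification of Assumptions

### 5.1. Weak Dependence

**Lemma 5.1.** *Assumption 4.3 holds for some $C_0$ under either of the following conditions on the series $(\Delta P_{it},\Delta R_{it})_t$, imposed uniformly in $i$ and $T$.*

*(1) Its covariances and fourth cumulants have bounded absolute sums when one time index is held fixed.*

*(2) It is Gaussian, and its covariance matrix has bounded operator norm.*

Geometric mixing with sub-Gaussian tails implies (1); see Andrews (1991, Lemma 1).

### 5.2. Sparse Controls: Lasso

Consider
$$Y_{it}=\beta_0P_{it}+X_{it}'\gamma^E+U_{it},\qquad P_{it}=X_{it}'\gamma^P+V_{it},\tag{5.1}$$
where $|\beta_0|\le1$ and $\gamma^E,\gamma^P\in\mathbb R^p$ are $k$-sparse. The controls are i.i.d. across units and follow a stationary, reversible, $\rho$-persistent Gaussian autoregression. The shocks are independent Gaussian white noises, independent of $X$. Their variances and the eigenvalues of $\mathrm{Var}(X_{it})$ lie in $[1/C_0,C_0]$.

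**Corollary 5.1 (Beyond Square-Root Sparsity).** *Suppose that $T\ge3\log^2n$, $k^3\le p\le n^{C_0}$ and $\sqrt n\le k\log p=o(N)$. The minimax rate for $\beta_0$ over this class is*
$$n^{-\omega/2}\Big(\frac{k\log p}n\Big)^{1-\omega},\qquad \omega=\frac4\pi\arctan\sqrt\rho.$$

For independent observations, the rate in this range of sparsity is $k\log p/n$.

## 6. Extensions

**Transitory first-stage errors.** Definition 2.1 restricts every direction of the state. It fails if, for instance, $G$ contains a white-noise component. Suppose instead that the state has a symmetric lag-one covariance and roots anywhere in $[0,1]$. Let $B_0$ bound the product of the standard deviations of those parts of $G$ and $C$ that load on roots below $\rho$. By (3.2) and (A.1), $-3\delta\le q\le q(0)+\delta$ on $[0,1]$. The second bound in (B.2) is then unchanged, and the first increases by at most $Cq(0)B_0$. Raising $t_\beta$ by a multiple of this amount gives the rate $\mathcal R+B_0$. Thus only the transitory parts of the nuisance functions need to be learned.

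**Shorter panels.** Some growth of $T$ is necessary. By Chebyshev's extremal inequality, a polynomial of degree below $T$ satisfies $|q(0)|\le C^T\max_{[\rho,(1+\rho)/2]}|q|$. Lemma A.3 therefore also holds with $\theta=C^{-T}B$, for a larger $C$. The proof of Theorem 4.2 then gives the lower bound $cC^{-T}B/\sqrt\ell$. Hence a gain that is polynomial in $n$ requires $T\ge c\log n$.

**What is not covered.** We treat time-invariant effect modifiers, as in the application of SGCT. We do not determine rates when lagged outcomes or lagged treatments enter with unknown coefficients. A logarithmic gap remains when $s$ grows, and Theorem 4.3 is limited to scalar effects and reversible states. The tuning constants depend on $C_0$, and a valid value of $\rho$ must be supplied.

## Appendix A. Tools: Extremal Problems for Polynomials

We write $\Lambda(\rho)$ and $\omega(\rho)$ when the dependence on $\rho$ matters.

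**Lemma A.1 (Properties of the Filter).** *If $m\ge2a^2$, the polynomial in Definition 3.1 has real coefficients and satisfies*
$$|q|_2\le1,\qquad \max_\Lambda|q|\le3\delta,\qquad q(0)\ge c\,\delta^{1-\omega}.$$

*Proof.* **Step 1.** We show that $F_\rho$ is analytic in the open unit disk and real on the real axis, and that there
$$|F_\rho|\le1,\qquad |F_\rho|\le2\delta\ \text{ on }\Lambda(\rho),\qquad F_\rho(0)\ge\delta^{1-\omega(\rho)}/2.$$

In the general case, $\mathrm{Re}\,\zeta_\rho$ is the Poisson integral of $\pi$ times the indicator of the arc $\{e^{i\vartheta}:|\vartheta|<\varphi\}$. It therefore lies in $(0,\pi)$. Summing the series gives
$$\zeta_\rho(z)=\varphi+i\log\frac{1-ze^{i\varphi}}{1-ze^{-i\varphi}},\qquad \zeta_\rho'(z)=\frac{2\sin\varphi}{1-2\rho z+z^2}.$$
Thus $\mathrm{Re}\,\zeta_\rho$ is constant on the chord joining $e^{\pm i\varphi}$. Since $1-\rho e^{i\varphi}=e^{i(\varphi-\pi/2)}\sin\varphi$, this constant is $\zeta_\rho(\rho)=\pi-\varphi$. By the maximum principle, $\mathrm{Re}\,\zeta_\rho\ge\pi-\varphi$ to the right of the chord. Together with $\zeta_\rho(0)=\varphi$, this proves the claims.

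In the reversible case, $w\mapsto(4/\pi)\arctan w$ is odd and maps the disk onto the strip $|\mathrm{Re}\,\zeta|<1$. Since $\cosh$ is even, $F_\rho$ is an analytic function of $w^2=(\rho-z)/(1-\rho z)$, with real coefficients. The inequality $|\cosh(x+iy)|\le\cosh x$ gives $|F_\rho|\le1$. On $[\rho,1)$ the number $\zeta_\rho$ is imaginary, so $|F_\rho|\le1/\cosh a\le2\delta$. Finally, $F_\rho(0)=\cosh(a\omega)/\cosh a\ge\delta^{1-\omega}/2$.

**Step 2.** By Parseval's identity, the Taylor coefficients of $F_{\kappa\rho}$ have Euclidean norm at most one. Hence $|q|_2\le1$, and for $|z|\le1$,
$$|q(z)-F_{\kappa\rho}(\kappa z)|\le\frac{\kappa^m}{1-\kappa}\le2ae^{-2a}\le\delta.\tag{A.1}$$
Since $\kappa\Lambda(\rho)\subset\Lambda(\kappa\rho)$, we get $\max_\Lambda|q|\le3\delta$. Also $|\omega(\kappa\rho)-\omega(\rho)|\le C/a$, so $q(0)=F_{\kappa\rho}(0)\ge c\delta^{1-\omega}$. ∎

The next lemma is a converse. It involves only the real part of $q$, because an estimator may use lags as well as leads.

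**Lemma A.2.** *Let $q$ be a non-zero real polynomial, and let $b=\max_{\lambda\in\Lambda}(1-|\lambda|)\,|\mathrm{Re}\,q(\lambda)|$. Then*
$$|q(0)|\le C\,b^{1-\omega}|q|_2^\omega.$$

*Proof.* By homogeneity, assume $|q|_2=1$. Then $0<b\le1$, because $|q(\lambda)|\le(1-|\lambda|^2)^{-1/2}$.

**Step 1.** Let $\Omega$ be obtained from a disk $D$ by removing a radial slit or by cutting along a chord. For $x\in\Omega$, let $\omega_x$ be the harmonic measure at $x$ of $\partial\Omega\cap\partial D$. Suppose that a polynomial $f$ satisfies $|f|\le b_1$ on the rest of $\partial\Omega$. Suppose also that the Poisson integral of $|f|$ over $\partial D$, evaluated at $x$, is at most $b_2$. Then
$$|f(x)|\le b_1^{1-\omega_x}(b_2/\omega_x)^{\omega_x}\le2\,b_1^{1-\omega_x}b_2^{\omega_x}.\tag{A.2}$$
Indeed, by subharmonicity $\log|f(x)|$ is at most the integral of $\log|f|$ against the harmonic measure of $\Omega$. On $\partial D$ this measure is dominated by the harmonic measure of $D$. Jensen's inequality on that part of the boundary gives (A.2).

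**Step 2 (Reversible case).** Let $\Omega$ be the unit disk minus $[\rho,1)$. With the principal square root in (3.2), $\mathrm{Re}\,\zeta_\rho$ is bounded and harmonic on $\Omega$. Apart from the point $z=1$, its boundary values are $0$ on the slit and $1$ on the circle. Hence $\omega_0=\zeta_\rho(0)=\omega$. Apply (A.2) at $x=0$ to $f(z)=(1-z)q(z)$, with $b_1=b$ and $b_2=2$.

**Step 3 (General case).** In this step let $a=\log(1/b)$. If $a\le4/(1-\rho)$, the claim follows from $|q(0)|\le1$. Otherwise put $\eta=1/a$ and
$$\Omega=\{|z|<1-\eta,\ \mathrm{Re}\,z<\rho+\eta\},\qquad f(z)=(1-2\rho z+z^2)\,q'(z).$$

Let $z$ lie on the chord of $\Omega$. The disk of radius $\eta/2$ around $z$ lies in $\Lambda$, and on it $|\mathrm{Re}\,q|\le2b/(1-|z|)$. The derivative of an analytic function at the center of a disk is at most twice the supremum of its absolute real part, divided by the radius. So $|q'(z)|\le8ab/(1-|z|)$. Moreover,
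$$|1-2\rho z+z^2|=\big|1-|z|^2+2\eta z\big|\le4(1-|z|).$$
We may thus take $b_1=32ab$.

On the circle $|z|=1-\eta$, the root mean square of $q'$ is at most $\max_jj(1-\eta)^{j-1}\le a$. A real point $x\in[0,\rho+\eta)$ is at distance at least $(1-\rho)/2$ from this circle, so its Poisson kernel is bounded. We may thus take $b_2=Ca$. Since $1-2\rho x+x^2\ge1-\rho^2$, inequality (A.2) yields $|q'(x)|\le Ca\,b^{1-\omega_x}$.

Let $\rho'=(\rho+\eta)/(1-\eta)$, which is at most $(1+\rho)/2$. Rescaling $\Omega$ and using Step 1 of Lemma A.1, including the formula for $\zeta'$, we find
$$\omega_x=1-\frac{\zeta_{\rho'}(x/(1-\eta))}{\pi-\arccos\rho'}\le\omega(\rho')-cx\le\omega+C\eta-cx.$$
Therefore $|q'(x)|\le Ca\,b^{1-\omega}e^{-cax}$. Because $q$ is real on the real axis, $|q(\rho+\eta)|\le Cb$. Integrating $q'$ from $0$ to $\rho+\eta$ completes the proof. ∎

**Lemma A.3 (Persistent Components Can Imitate a Transitory One).** *There is a constant $c_1\in(0,1]$ with the following property. For any $0<r\le B$ and any integers $T,k\ge1$, put $\theta=c_1r^\omega B^{1-\omega}$. Then there are $\lambda_1,\dots,\lambda_k\in\Lambda$ and signs $\sigma_1,\dots,\sigma_k$ such that the numbers*
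$$\psi_j=\frac Bk\sum_{l=1}^k\sigma_l(1-|\lambda_l|)\,\mathrm{Re}\,\lambda_l^j-\theta\,1\{j=0\},\qquad 0\le j<T,$$
*satisfy $\|\psi\|\le r+B/\sqrt k$.*

*Proof.* Let $\phi(\lambda)=\big((1-|\lambda|)\mathrm{Re}\,\lambda^j\big)_{0\le j<T}$. This vector has norm at most one. Let $\mathcal C$ be the sum of $B\cdot\mathrm{conv}\{\pm\phi(\lambda):\lambda\in\Lambda\}$ and the closed ball of radius $r$ in $\mathbb R^T$. It is compact and convex. By Lemma A.2, its support function at the coefficient vector of a polynomial $q$ is
$$Bb+r|q|_2\ge(Bb)^{1-\omega}(r|q|_2)^\omega\ge\theta\,|q(0)|.$$
Hence $(\theta,0,\dots,0)\in\mathcal C$. Any point of the convex hull is the mean of a random vector of the form $\pm\phi(\lambda)$. The average of $k$ independent draws has mean squared error at most $1/k$, so some realization is within $k^{-1/2}$ of that point (Maurey's argument). ∎

## Appendix B. Proofs for Section 4

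We normalize $\mathrm{Var}(S_{it})=I$. Then $\|g_i\|\le\varepsilon_G$, $\|c_i\|\le\varepsilon_C$ and $A_i=\mathrm E[S_{i,t+1}S_{it}']$.

### B.1. Proof of Theorem 4.1

**Step 1 (Moments).** By Cauchy–Schwarz, $\|A_i\|\le1$. By Definition 2.1, $(A_i+A_i')/2\succeq\rho I$. The numerical range of $A_i$ therefore lies in $\Lambda$, in both cases. Crouzeix and Palencia (2017) prove that $\|q(A)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the numerical range of $A$.

Since $\delta\ge\delta_0n^{-1/2}$, we have $m\ge2a^2$ for large $n$. Lemma A.1 then gives
$$\|q(A_i)(I-A_i)^2\|\le30\delta.$$

Drop the index $i$. From (2.2) and Definition 2.1,
$$\mathrm E[\Delta R_{t+j+1}\mid\mathcal F_t]=-c'A^j(I-A)S_t,$$
$$\mathrm E[\Delta P_{t+j+1}\mid\mathcal F_t]=-g'A^j(I-A)S_t-V_t1\{j=0\}.$$
Also $\mathrm E[S_tV_{t-1}]=A\,\mathrm E[S_{t-1}V_{t-1}]=0$. Hence $\mathrm E[S_t\Delta P_t]=(I-A)g$ and $\mathrm E[V_t\Delta P_t]=\mathrm EV_t^2$. Since $\Delta P_t$ is $\mathcal F_t$-measurable,
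$$\mathrm E[P,R]^q=c'q(A)(I-A)^2g,\qquad \mathrm E[P,P]^q=q(0)\bar\sigma^2+g'q(A)(I-A)^2g,\tag{B.1}$$
where $\bar\sigma^2\ge1/C_0$ is a time average of $\mathrm EV_t^2$. We have $q(0)/\delta\ge c\delta_0^{-\omega}$. For a small enough $\delta_0$, it follows that
$$|\mathrm E[P,R]_i^q|\le30B\delta\le30r,\qquad \mathrm E[P,P]_i^q\ge q(0)/(2C_0).\tag{B.2}$$

**Step 2 (Sampling error).** Since $|q|_2\le1$, Assumption 4.3 shows that $[P,R]_i^q$ and $[P,P]_i^q$ have variances at most $C/T$. For independent centered vectors $Z_i\in\mathbb R^D$, Nemirovski's inequality (Dümbgen et al., 2010) states that
$$\mathrm E\Big\|\sum_iZ_i\Big\|_\infty^2\le C\log(eD)\sum_i\mathrm E\|Z_i\|_\infty^2.$$
Let $Z=\hat v-\hat Q\beta_0=N^{-1}\sum_iK_i[P,R]_i^q$. With probability at least $1-\alpha$,
$$\|Z-\mathrm EZ\|_\infty+\|\hat Q-\mathrm E\hat Q\|_\infty\le Cr/\sqrt s.$$
For every $s$-sparse unit vector $u$, Cauchy–Schwarz, Assumption 4.2 and (B.2) give $|u'\mathrm EZ|\le30\sqrt{C_0}\,r$. So $\|Z\|_{(s)}\le C_\beta r$ for a large enough $C_\beta$, and $\beta_0$ is feasible.

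**Step 3 (Conclusion).** Let $h=\hat\beta-\beta_0$. Since $\|\hat\beta\|_1\le\|\beta_0\|_1$, we have $\|h\|_1\le2\sqrt s\|h\|$. Sorting the entries of $h$ into blocks of size $s$ gives
$$h'\hat Qh\le\|\hat Qh\|_{(s)}\big(\|h\|+\|h\|_1/\sqrt s\big)\le6t_\beta\|h\|.$$
On the other hand, by (B.2), Assumption 4.2 and Step 2,
$$h'\hat Qh\ge\Big(\frac{q(0)}{2C_0^2}-C\sqrt s\,r\Big)\|h\|^2.$$
Lemma A.1 gives $r/q(0)\le Cr\delta^{\omega-1}\le C\mathcal R$. Since $\sqrt s\,\mathcal R\to0$, the term $C\sqrt s\,r$ is $o(q(0))$. Hence $\|h\|\le C\mathcal R$. ∎

### B.2. Proof of Theorem 4.2

We prove the bound with controls of dimension at most $4k^3$, for any integers $k\to\infty$ such that
$$n\max(\varepsilon_G,\varepsilon_C)^2\le Ck\log k,\qquad B\le C\sqrt{k/n}.\tag{B.3}$$
The theorem is the case $k=n$.

**Step 1 (Prior on the CATE).** Form $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. In each block choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a uniform sign. This defines an $s$-sparse unit vector $u$. Let $\bar K=C_0\sqrt{2\ell}$. By Hoeffding's inequality and the bound $|K_i'u|\le C_0\sqrt s$, the event $\max_i|K_i'u|\le\bar K$ has probability at least $1/2$. Let $\Pi$ be the law of $u$ given this event.

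Let $\pi_*$ be the supremum of the $\Pi$-mass of a closed ball of radius $1/4$. By symmetry, $\pi_*\le1/2$. Two support points in such a ball differ in at most $s/8$ blocks. With $D=2\lfloor d/s\rfloor$, this gives
$$\pi_*\le2\binom s{\lfloor s/8\rfloor}D^{-7s/8}\le2D^{-0.3s}.$$
Multiplying the two bounds yields
$$\log(1/\pi_*)\ge0.15\,s\log D\ge c\,nr_*^2.\tag{B.4}$$

**Step 2 (The models).** Let $c_2$ be a small constant, and put $r'=c_2^2\bar Kr_*$.

- If $\bar Kr_*\le B$, let $\varepsilon_1=c_2\varepsilon_G$ and $\varepsilon_2=c_2\varepsilon_C$. Apply Lemma A.3 with $(r',\varepsilon_1\varepsilon_2)$ in place of $(r,B)$.
- Otherwise, let $\varepsilon_1=\varepsilon_2=0$, $\theta=r'$, $\lambda_l=\rho$, $\sigma_l=1$ and $\psi_j=-\theta1\{j=0\}$.

In both cases, by (B.3) and for large $n$,
$$\|\psi\|\le Cr',\qquad \theta\le\frac14,\qquad \frac\theta{\bar K}\ge c_1c_2^2\max\{r_*,\ r_*^\omega(B/\bar K)^{1-\omega}\}.\tag{B.5}$$
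Roots with $|\lambda_l|=1$ carry zero weight, and we delete them.

For $|\lambda|<1$, consider the stationary bivariate Gaussian autoregression with identity variance and matrix
$$\begin{pmatrix}\mathrm{Re}\,\lambda&-\mathrm{Im}\,\lambda\\ \mathrm{Im}\,\lambda&\mathrm{Re}\,\lambda\end{pmatrix}.$$
It is $\rho$-persistent if $\lambda\in\Lambda$, and reversible if $\lambda$ is also real. Its first coordinate has autocovariances $\mathrm{Re}\,\lambda^{|j|}$. The corresponding Toeplitz matrix has norm at most $2/(1-|\lambda|)$.

Call two independent copies of this process with root $\lambda_l$ an $l$-block. Let $X_{it}$ consist of $k^2$ independent $l$-blocks for each $l$, drawn independently across units. For each $l$, one block is active. Its index is drawn uniformly, independently over $l$, and is common to all units. Let $x_{ilt}$ and $\tilde x_{ilt}$ be the first coordinates of the two processes in the active block. With $w_i=K_i'u/\bar K\in[-1,1]$, set
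$$G_{it}=\varepsilon_1\sum_l\sqrt{\tfrac{1-|\lambda_l|}k}\;x_{ilt},\qquad L_{it}=\varepsilon_2\sum_l\sqrt{\tfrac{1-|\lambda_l|}k}\,\Big(\sigma_lw_ix_{ilt}+\sqrt{1-w_i^2}\,\tilde x_{ilt}\Big),$$
$$P_{it}=G_{it}+V_{it},\qquad Y_{it}=L_{it}-\theta w_iV_{it}+U_{it}.$$
The shocks $V_{it}\sim N(0,1)$ and $U_{it}\sim N(0,1-\theta^2w_i^2)$ are mutually independent and independent of $X$.

This is model (2.1) with $\beta_0=-\theta u/\bar K$ and $C_{it}=L_{it}+\theta w_iG_{it}$. Condition (2.3) holds because $\theta\varepsilon_1\le\varepsilon_2$. Assumption 4.3 holds with an absolute constant by Lemma 5.1(2).

**Step 3 (The controls are uninformative).** Let $\mathbb P_u$ be the law of the data, averaged over the active indices. Let $\mathbb Q_u$ have the same marginal laws for $(P,Y)$ and for $X$, but make the two independent. We show that these laws are close, following the mixture method of Cai and Guo (2017).

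Consider two Gaussian laws for a pair of standard normal vectors, with cross-covariances $M$ and $\tilde M$ of norm less than one. By Gaussian integration, their likelihood ratios with respect to the independent law have inner product $\det(I-M\tilde M')^{-1}$.

Let $\Sigma_i\succeq I/2$ be the covariance of $(P_{it},Y_{it})_{t\le T}$. It does not depend on the active indices. For two independent draws of these indices, let $O$ be the set of $l$ on which they agree. Let $\Omega_{i,O}$ be the covariance of the contribution of the blocks in $O$ to $(G_{it},L_{it})_{t\le T}$. Then
$$1+\chi^2(\mathbb P_u,\mathbb Q_u)=\mathrm E\prod_i\det\big(I-\Sigma_i^{-1/2}\Omega_{i,O}\Sigma_i^{-1/2}\big)^{-1}.$$
We have $\|\Omega_{i,O}\|\le2(\varepsilon_1^2+\varepsilon_2^2)\le1/4$ and $\mathrm{tr}\,\Omega_{i,O}\le T|O|(\varepsilon_1^2+\varepsilon_2^2)/k$. By (B.3), for small $c_2$ the product is at most
$$\exp\{4n|O|(\varepsilon_1^2+\varepsilon_2^2)/k\}\le k^{|O|/2}.$$
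Each $l$ belongs to $O$ independently with probability $k^{-2}$. Hence $1+\chi^2\le(1+k^{-3/2})^k\to1$. The total variation distance between $\mathbb P_u$ and $\mathbb Q_u$ therefore tends to zero, uniformly in $u$.

**Step 4 (The panel is uninformative).** Under $\mathbb Q_u$, the covariance matrices of $(P_{it})_t$ and of $(Y_{it})_t$ dominate $I$ and do not depend on $u$. Their cross-covariance is $w_i\Psi$, where $\Psi_{tt'}=\psi_{|t-t'|}$. We have $\|\Psi\|\le2\varepsilon_1\varepsilon_2+\theta\le1/2$, and the Frobenius norm satisfies $\|\Psi\|_F^2\le2T\|\psi\|^2$.

Let $\mathbb Q_0$ be the law with all $w_i=0$. The contribution of unit $i$ to $\mathrm{KL}(\mathbb Q_u\|\mathbb Q_0)$ is $-\frac12\log\det(I-M_iM_i')$, where $M_i$ is the standardized cross-covariance. This is at most $w_i^2\|\Psi\|_F^2$. By Assumption 4.2 and (B.5),
$$\mathrm{KL}(\mathbb Q_u\|\mathbb Q_0)\le Cn\,r'^2/\bar K^2=Cc_2^4\,nr_*^2.\tag{B.6}$$

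**Step 5 (Conclusion).** Call $\tilde\beta$ successful if $\|\tilde\beta-\beta_0\|\le\theta/(4\bar K)$. When $u\sim\Pi$ and the data follow $\mathbb Q_0$, success has probability at most $\pi_*$. Suppose that it had probability at least $2/3$ when the data follow $\mathbb Q_u$. By data processing, the average of the left side of (B.6) would be at least the divergence between Bernoulli laws with means $2/3$ and $\pi_*$. For $\pi_*\le1/2$, that divergence is at least $c\log(1/\pi_*)$. This contradicts (B.4) and (B.6) when $c_2$ is small.

By Step 3, the average success probability under $\mathbb P_u$ is at most $2/3+o(1)$. Some $u$ and some choice of active indices therefore give a failure probability of at least $1/4$. The theorem follows from (B.5). ∎

### B.3. Proof of Theorem 4.3

**Step 1 (Coverage).** The shocks $V$ and $U$ are white noises, uncorrelated with each other and with the state at all dates. Let $D_i$ be the matrix with rows $g_i'$ and $(c_i+\beta_0g_i)'$. The calculation leading to (B.1) gives
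$$\mathrm E\hat h_j=\Gamma^01\{j=0\}+\frac1N\sum_iD_iA_i^j(I-A_i)^2D_i'.$$
Here $\Gamma^0$ is an average of the covariance matrices of $(V_{it},\beta_0V_{it}+U_{it})$. Thus $\Gamma^0_{12}=\beta_0\Gamma^0_{11}$ and $\Gamma^0_{11}\ge1/C_0$.

By the spectral theorem, the last term equals $\int\lambda^jH^0(d\lambda)$ for a positive semidefinite measure $H^0$ supported on the eigenvalues of the $A_i$. The measure $\nu=\mathrm{tr}\,H^0$ has mass at most $C\varepsilon^2$.

By Assumption 4.3, each entry of $\hat h_j$ has variance at most $C/n$. By Chebyshev's inequality, $(\Gamma^0,H^0)$ violates (3.3) with probability at most $CC_\tau^{-2}\sum_j(j+1)^{-2}\le\alpha$. We work on the complementary event, on which $\beta_0\in\mathcal I$.

**Step 2 (An oracle inequality).** For a polynomial $f$, put $|f|_*=\sum_j(j+1)|f_j|$. If $(\Gamma,H)$ is feasible and $\deg f\le m$, then
$$\Big\|f(0)(\Gamma-\Gamma^0)+\int f\,d(H-H^0)\Big\|_\infty\le2\tau|f|_*.\tag{B.7}$$
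Now let $\deg f<m$, $f(0)=1$ and $f\ge0$ on $[\rho,1]$. Apply (B.7) to $zf(z)$ and take traces to get
$$\rho\int f\,d(\mathrm{tr}\,H)\le\int f\,d\nu+8\tau|f|_*.$$
The entries of a positive semidefinite matrix are bounded by its trace. Hence (B.7), applied to $f$, bounds $\|\Gamma-\Gamma^0\|_\infty$ by $C(\int f\,d\nu+\tau|f|_*)$. Also
$$|\Gamma_{12}/\Gamma_{11}-\beta_0|\le C_0(1+|\beta_0|)\|\Gamma-\Gamma^0\|_\infty.$$
Therefore, for every such $f$,
$$|\mathcal I|\le C\Big(\int f\,d\nu+n^{-1/2}|f|_*\Big).\tag{B.8}$$

**Step 3 (Three choices of $f$).** For (a), take $f=1$.

For (b), let $q$ be the filter with $\delta=\min\{1/e,\bar r/\varepsilon^2\}$, and take $f=(q+3\delta)/(q(0)+3\delta)$. By Lemma A.1, $0\le f\le C\delta^\omega$ on $[\rho,1]$ and $|f|_*\le Cm^{3/2}\delta^{\omega-1}$. Then (B.8) is at most $C(\varepsilon^2\delta^\omega+\bar r\delta^{\omega-1})$, which gives the claim.

For (c), take $f(z)=\prod_l(1-z/\lambda_l)^2$, with the product over the distinct eigenvalues. Then $\int f\,d\nu=0$ and $|f|_*\le(2J+1)(1+1/\rho)^{2J}$. ∎

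## Appendix C. Proofs for Section 5

*Proof of Lemma 5.1.* Write $x,y$ for the centered differenced series. Then
$$\mathrm{Cov}(x_ty_u,x_vy_w)=\mathrm E[x_tx_v]\,\mathrm E[y_uy_w]+\mathrm E[x_ty_w]\,\mathrm E[y_ux_v]+\mathrm{cum}(x_t,y_u,x_v,y_w).$$
Under (1), this symmetric matrix, indexed by pairs of dates, has bounded absolute row sums. Its operator norm is therefore bounded. Under (2), the cumulants vanish. Each remaining term contributes at most $\|\Sigma\|^2\sum a_{tu}^2$ to the variance, where $\Sigma$ is the joint covariance matrix. ∎

*Proof of Corollary 5.1.* **Upper bound.** Both reduced forms in (5.1) are $2k$-sparse, with i.i.d. Gaussian errors independent of $X$. Fit them by Lasso on half of the units.

For each $t$, the design consists of independent Gaussian rows. By Raskutti, Wainwright and Yu (2010, Theorem 1), with probability at least $1-Ce^{-cN}$ the empirical root mean square of $X_{it}'v$ is at least
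$$c\|v\|-C\sqrt{\log p/N}\,\|v\|_1\quad\text{for all }v.$$
Our conditions imply $T\le N$ for large $n$, so this holds for all $t$ at once with probability tending to one. Since $k\log p=o(N)$, the pooled design satisfies the restricted eigenvalue condition. Its columns have bounded mean squares, by Gaussian concentration. By Bickel, Ritov and Tsybakov (2009, Theorem 7.2), both Lasso errors are then at most $C\sqrt{k\log p/n}$ in Euclidean norm, with probability tending to one.

On the other half of the units, the residuals obey (2.1) with $B=Ck\log p/n$. The first difference of a unit-variance AR(1) series with root $\lambda\in[0,1]$ has absolute autocovariances that sum to $4(1-\lambda)$. Diagonalizing the state shows that Lemma 5.1(2) applies. Theorem 4.1 gives the rate.

**Lower bound.** Use the construction of Section B.2 with $K_i=1$, $\varepsilon_G^2=\varepsilon_C^2=k\log p/n$, and $\lfloor k/2\rfloor$ in place of $k$. Condition (B.3) holds because $\log p\le C\log k$ and $k\log^2p\le CN\log n\le Cn$. Both equations load on at most $k$ controls, with coefficients common to all units. The construction uses at most $k^3\le p$ controls, and we add independent AR(1) series with root $\rho$ to reach dimension $p$. The resulting models belong to the class (5.1). ∎
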